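# Sharp Halving Times and a Coupling Threshold in Partially Damped Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the systems $\dot x=-Dq(x)^\top y$, $\dot y=2q(x)-y$ with homogeneous quadratic $q$, the worst-case energy-halving time has order $\max\{\gamma^{-2},\sqrt B/\gamma\}$, with dimension-free constants. Here $\gamma>0$ is the structured coefficient distance to loss of asymptotic stability and $B$ is the squared coefficient norm. The previous upper bound had order $(B+1)^2/\gamma^2$ for $\gamma\le1/2$. With $L$ the maximum of $\|q\|$ on the unit sphere, a transition occurs exactly at $\gamma L=1/4$. At or below it, the maximum retained energy fraction equals $1/(1+8\gamma^2t)$ up to relative error $O(\gamma^2\ln(1/\gamma))$, uniformly in time. Under any larger bound on $\gamma L$, a six-dimensional example violates this law. In growing dimension, estimation at some fixed additive error is then NP-hard, even when $\gamma$ is supplied with a minimizer and a sum-of-squares proof.

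## I. Introduction

In a partially damped model, energy must reach the damped coordinates before it can dissipate. Bhattacharjee [1] studies this transfer in the family

$$\dot x=-Dq(x)^\top y,\qquad \dot y=2q(x)-y. \tag{1}$$

Here $x\in\mathbb R^d$, $y\in\mathbb R^m$ and $q(x)=(x^\top Q_ix)_{i=1}^m$, with real symmetric $Q_i$. The relevant parameters are

$$\gamma=\min_{\|x\|=1}\|q(x)\|,\qquad L=\max_{\|x\|=1}\|q(x)\|,\qquad B=\sum_i\|Q_i\|_F^2,$$

so $\gamma\le L\le\sqrt B$. For $z=(x,y)$, let $M_t$ be the maximum of $\|z(t)\|^2$ over all unit initial states, and let $T_{1/2}=\inf\{t:M_t\le1/2\}$. Theorem 8 of [1] gives

$$\frac1{16\gamma^2}\le T_{1/2}\le\frac{64(B+1)^2}{\min(\gamma,1/2)^2}. \tag{2}$$

That paper asks for sharper dependence on $B$, and for conditions under which $M_T$ can be approximated efficiently. We determine how far (2) can be improved, and for which bounds on $\gamma L$ the distance $\gamma$ alone predicts the decay.

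### A. Related work

The closest work is [1]. Its upper bound comes from a quartic Lyapunov function. Its hardness proofs for (1), which adapt Ahmadi's encoding [2], conceal the value of $\gamma$. They give no hardness once $\gamma$ is known. Bedrossian and Liss [3] use time-averaged coercivity in degenerately damped quadratic systems to construct stationary measures. Our upper bounds also control time-averaged dissipation.

System (1) is a descent–ascent flow for $y^\top q(x)-\|y\|^2/4$. Seung [4] writes such flows as mechanical systems with friction, which here gives

$$\ddot x+\Big(\mathrm{Id}+2\sum_iy_iQ_i\Big)\dot x+\nabla\|q(x)\|^2=0.$$

The friction is non-negative when $2L\|y\|\le1$, and the slow trajectory of [1] has $\|y\|\le2\gamma$. This suggests the value $1/4$. It is only a heuristic, since other unit initial states can have $\|y\|=1$.

Our proof uses a functional of the trajectory's past, in the spirit of Dafermos's history energies [5]. Exponentially averaged states also occur in the primal–dual algorithm of Zhang and Luo [6]. Our example uses the classical cubic invariant of second-harmonic generation [7]. Integrals with exponential time dependence are known for damped three-wave models [8].

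### B. Contributions

All results concern system (1) with $\gamma>0$.

We prove $T_{1/2}\le\max\{9/\gamma^2,36L/\gamma\}$ (Theorem 2). A six-dimensional family satisfies $M_t\ge e^{-2\gamma t/L}$ (Theorem 9). Together with the lower bound in (2), these results fix the worst-case dependence on $\gamma$ and $B$ up to absolute constants (Corollary 10).

For $\gamma L\le1/4$, we obtain the decay profile with an explicit error, and $T_{1/2}=1/(8\gamma^2)+O(\ln(1/\gamma))$ (Theorem 6). For fixed $m$, this gives a polynomial-time estimate whose error vanishes with $\gamma$ (Corollary 7). The constant $1/4$ cannot be increased (Theorem 11).

The same threshold governs estimation when $\gamma$ is known. Under $\gamma L\le\theta$, for any fixed rational $\theta>1/4$, estimation is NP-hard at some fixed accuracy. The best polynomial-time approximation factor for $T_{1/2}$ on these inputs has order $\sqrt\theta$ unless $\mathrm P=\mathrm{NP}$ (Theorem 12).

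### C. Preliminaries and notation

We write $X=\|x\|^2$, $Y=\|y\|^2$, $a=\|y\|$ and $\rho=X+Y$. A *unit solution* has $\rho(0)=1$. Since $Dq(x)x=2q(x)$,

$$\dot\rho=-2Y. \tag{3}$$

Thus unit solutions exist for all $t\ge0$, with $e^{-2t}\le\rho\le1$ and $\int_0^\infty Y\le1/2$. By [1, Theorems 3 and 5], the origin is globally asymptotically stable (GAS) exactly when $\gamma>0$, and $\gamma$ is the Frobenius distance from $(Q_i)$ to the non-GAS tuples.

Computational inputs are rational and binary encoded. An additive-$\beta$ estimate has absolute error at most $\beta$. An $\alpha$-approximation is within a factor $\alpha$ of its target. An SOS decomposition is a sum of squares of rational polynomials with non-negative rational weights.

ONE-IN-THREE satisfiability is NP-complete [9]. For a formula $\varphi$ with $n$ variables and $c$ clauses, [1, Lemmas 9 and 13 and the proof of Theorem 10] constructs in polynomial time a homogeneous quadratic map $q_\varphi:\mathbb R^{n+1}\to\mathbb R^{n+c}$. Its coefficients are integers, and its squared coefficient norm satisfies $B_\varphi\le(3n+17c)/2$. If $\varphi$ is satisfiable, $q_\varphi$ has a nonzero root. Otherwise,

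$$\|q_\varphi(b)\|\ge\frac{\|b\|^2}{8(n+1)}\quad\text{for all }b. \tag{4}$$

## II. Averaged states and a memory functional

We apply the bound $\|q(u)\|\ge\gamma\|u\|^2$ to a running average $u$ of $x$. Set

$$\Lambda=\max\Big\{L,\frac1{4\gamma}\Big\},\qquad K=\frac\Lambda\gamma\ge1,\qquad \mu=2\sqrt{\gamma\Lambda}\ge1.$$

Along a unit solution, define $u\in\mathbb R^d$, $v\in\mathbb R^m$ and $s>0$ by

$$\dot u=\mu(x-u),\qquad \dot v=\mu(y-v),\qquad \dot s=\mu(\|x-u\|^2-s),$$

with $u(0)=0$, $v(0)=0$ and $s(0)=1$. These variables do not affect (1). We write $f=x-u$, $r=\|f\|^2$, $\sigma=r+s$ and

$$p=\frac{\mu y-(\mu-1)v}2,\qquad H=\sigma+\frac Y2+\frac{\mu-1}{2\mu}\|v\|^2 .$$

**Lemma 1 (Memory inequalities).** Every unit solution satisfies

$$\gamma\|u\|^2\le\|p\|+\Lambda s, \tag{5}$$

$$\dot H\le(\mu-1)(Y-\|v\|^2)+(2\Lambda a-\mu)\sigma. \tag{6}$$

*Proof.* Differentiation gives $\dot p=\mu(q(x)-p)$. Since $q$ is quadratic,

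$$Dq(u)f=q(x)-q(u)-q(f),\qquad Dq(x)f=q(x)-q(u)+q(f).$$

By the first identity, $w=p-q(u)$ satisfies $\dot w=\mu(q(f)-w)$. We have $\|q(f)\|\le\Lambda r$ and $\|w(0)\|\le\mu/2\le\Lambda$. Variation of constants gives $\|w\|\le\Lambda s$, which proves (5).

The second identity gives

$$
\begin{aligned}
\frac d{dt}\Big(r+\frac Y2\Big)&=2y^\top(q(u)-q(f))-Y-2\mu r\\
&=(\mu-1)y^\top(y-v)-2y^\top(w+q(f))-2\mu r .
\end{aligned}
$$

The other terms of $H$ have derivative $\mu(r-s)+(\mu-1)v^\top(y-v)$. Adding them and using $\|w+q(f)\|\le\Lambda\sigma$ proves (6). ∎

## III. Halving time at arbitrary coupling

While half the energy remains, (5) keeps $H$ away from zero. By (6), this requires sustained dissipation.

**Theorem 2 (Halving time).** Every system (1) with $\gamma>0$ satisfies

$$T_{1/2}\le36K=\max\Big\{\frac9{\gamma^2},\frac{36L}\gamma\Big\}.$$

*Proof.* Suppose a unit solution has $\rho\ge1/2$ on $[0,T]$, where $T=36K$. Cauchy–Schwarz gives

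$$2\|p\|\le\mu a+(\mu-1)\|v\|\le\sqrt{2\mu^2+2\mu(\mu-1)}\,\sqrt{H-\sigma}\le2\mu\sqrt H .$$

Since $\mu/\gamma=2\sqrt K$, inequality (5) yields $\|u\|^2\le2\sqrt{KH}+Ks$. Using $X\le2\|u\|^2+2r$ and $K\ge1$, we obtain

$$\frac14\le\frac\rho2\le\|u\|^2+r+\frac Y2\le2\sqrt{KH}+KH.$$

Because $2/\sqrt{72}+1/72<1/4$, it follows that $H\ge1/(72K)$ on $[0,T]$.

In (6), we bound $2\Lambda a\sigma$ by $2\Lambda aH$ and substitute

$$-\mu\sigma=-\mu H+\frac\mu2Y+\frac{\mu-1}2\|v\|^2 .$$

This gives $\dot H\le(2\Lambda a-\mu)H+\frac32\mu Y$. As $2\Lambda=\mu\sqrt K$,

$$\frac d{dt}\ln H\le\mu\big(\sqrt K\,a-1+108KY\big).$$

By (3), $\int_0^TY\le1/4$, so $\int_0^Ta\le\sqrt T/2=3\sqrt K$. Also $H(0)\le2$. Integration gives

$$-\ln(144K)\le\mu(3K-36K+27K)\le-6K.$$

This is impossible, since $\ln(144K)\le5K$ for $K\ge1$. ∎

Rescaling extends the estimate to every horizon.

**Corollary 3 (Decay).** For $\gamma>0$ and $t>0$,

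$$M_t\le\max\Big\{\frac{36}{\gamma^2t},\;2^{\,1-\gamma t/(72L)}\Big\}.$$

*Proof.* If $z$ solves (1), then $z/\sqrt{\rho_0}$ solves (1) with map $\sqrt{\rho_0}\,q$. By Theorem 2, passing from $\rho=2^{-i}$ to $\rho=2^{-i-1}$ takes time at most $9\cdot2^i/\gamma^2+36L/\gamma$. Hence $M_t\le2^{-j}$ whenever both $9\cdot2^j/\gamma^2$ and $36jL/\gamma$ are at most $t/2$. The largest such integer $j\ge0$ gives the claim. If none exists, the stated bound exceeds one. ∎

## IV. The decay law up to the threshold

We first sharpen the estimate along the slow trajectory of [1, Lemma 7].

**Lemma 4 (Lower profile).** Every system (1) satisfies $(1+8\gamma^2t)M_t\ge1-8\gamma^2$ for $t\ge0$.

*Proof.* A unit minimizer $x_0$ of $\|q\|$ satisfies $Dq(x_0)^\top q(x_0)=2\gamma^2x_0$. The solution from $(x_0,0)$ is therefore $x=\nu x_0$, $y=\zeta q(x_0)$, where

$$\dot\nu=-2\gamma^2\nu\zeta,\qquad\dot\zeta=2\nu^2-\zeta,\qquad \nu(0)=1,\quad\zeta(0)=0 .$$

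Here $0<\nu\le1$, so $0\le\zeta\le2$. For $Z=\nu^{-2}$, we have $\dot Z=4\gamma^2\zeta Z\ge0$ and

$$\ddot Z=8\gamma^2-(1-4\gamma^2\zeta)\dot Z\le8\gamma^2-(1-8\gamma^2)\dot Z.$$

Integration gives $0\le\dot Z\le8\gamma^2t-(1-8\gamma^2)(Z-1)$. The claim follows from $M_t\ge1/Z$. ∎

A matching upper bound needs only an integrated lower bound on $\|y\|$.

**Lemma 5 (Comparison).** Let $g>0$ and $\Delta,T\ge0$. Suppose a unit solution satisfies

$$\Psi(t):=\int_t^T(a-2g\rho)\ge-\Delta\qquad(0\le t\le T).$$

Then $\rho(T)\le(1+8g\Delta)/(1+8g^2T)$.

*Proof.* By (3) and convexity of the square,

$$\frac d{dt}\frac1\rho=\frac{2a^2}{\rho^2}\ge8g^2+8g\,\frac{a-2g\rho}\rho .$$

Since $1/\rho$ is nondecreasing, integration by parts gives

$$\int_0^T\frac{a-2g\rho}{\rho}=\Psi(0)+\int_0^T\Psi\,\frac d{dt}\frac1\rho\ge-\frac\Delta{\rho(T)}.$$

Thus $1/\rho(T)-1\ge8g^2T-8g\Delta/\rho(T)$. ∎

When $\gamma L\le1/4$, the averaging rate $\mu$ equals the damping rate, and the first term of (6) vanishes.

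**Theorem 6 (Decay law).** If $0<\gamma L\le1/4$, then for all $t\ge0$,

$$1-8\gamma^2\le(1+8\gamma^2t)M_t\le1+192\gamma^2\ln\frac1\gamma. \tag{7}$$

Consequently,

$$\frac1{8\gamma^2}-2\le T_{1/2}\le\frac1{8\gamma^2}+48\ln\frac1\gamma. \tag{8}$$

*Proof.* Lemma 4 gives the lower bound in (7), and (8) follows from (7). For the upper bound, fix a unit solution. We have $\gamma\le1/2$, $\Lambda=1/(4\gamma)$, $K=1/(4\gamma^2)$, $\mu=1$ and $p=y/2$.

The function $U=\|u\|^2+s$ satisfies $U(0)=1$ and $\dot U=X-U$. Hence $U\le1$. Also $\frac d{dt}(U-\rho)=Y-(U-\rho)$, so $U\ge\rho$. Finally, $r\le2X+2\|u\|^2$ gives $H\le2\rho+2U\le4$.

We normalize by setting

$$A=\frac a{2\gamma},\qquad S=K\sigma,\qquad\kappa=1+4\gamma^2,\qquad\omega=\frac\rho\kappa .$$

By (5), $\rho\le U\le A+(K+1)s\le\kappa(A+S)$. Together with (6), this gives

$$\omega\le A+S,\qquad\frac d{dt}\Big(S+\frac{A^2}2\Big)\le(A-1)S. \tag{9}$$

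Moreover, $\omega$ is nonincreasing and $1-\omega\ge1-1/\kappa\ge2\gamma^2$.

Define

$$\Theta=S+\frac{A^2-\omega^2}2+1-\omega .$$

If $A<\omega$, then $S\ge\omega-A\ge(\omega^2-A^2)/2$. Thus $\Theta\ge1-\omega$ in all cases. Also $\Theta\le KH+1\le5/(4\gamma^2)$. The first inequality in (9) gives

$$(A-\omega)\Theta-(A-1)S=(1-\omega)(S+A-\omega)+\tfrac12(A-\omega)^2(A+\omega)\ge0 .$$

The second therefore yields

$$\dot\Theta\le(A-1)S-(1+\omega)\dot\omega\le(A-\omega)\Theta-2\dot\omega .$$

For $\Xi=\ln\Theta-2\ln(1-\omega)$, we conclude that

$$\dot\Xi\le A-\omega,\qquad0\le\Xi\le\ln\frac5{16\gamma^6}\le6\ln\frac1\gamma-1 .$$

With $g=\gamma/\kappa$, we have $a-2g\rho=2\gamma(A-\omega)$. Lemma 5 thus applies at every horizon with $\Delta=2\gamma(6\ln(1/\gamma)-1)$. Since $1+8\gamma^2t\le\kappa^2(1+8g^2t)$, $\kappa\le2$ and $\kappa^2\le1+12\gamma^2$,

$$(1+8\gamma^2t)\rho(t)\le\kappa^2+8\kappa\gamma\Delta\le1+12\gamma^2+32\gamma^2\Big(6\ln\frac1\gamma-1\Big).$$

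This proves (7). ∎

With a fixed number of damped coordinates, the profile can be evaluated without being given $\gamma$.

**Corollary 7 (Estimation).** Fix $m$. Given a rational tuple promised to satisfy $0<\gamma L\le1/4$, and rationals $T\ge0$ and $\beta>0$, one can estimate $M_T$ within additive error $\beta+192\gamma^2\ln(1/\gamma)$ in polynomial time.

*Proof.* For rational $\Gamma$, the inequality $\gamma^2\le\Gamma$ holds exactly when

$$(\|q(x)\|^2+x_{d+1}^2-\Gamma)^2+(\|x\|^2-1)^2$$

has a zero $(x,x_{d+1})\in\mathbb R^d\times\mathbb R$. This is a quartic polynomial in $m+2$ quadratic functions. Grigoriev and Pasechnik [10, Theorem 1.2 and Corollary 1.6] decide in polynomial bit time whether a fixed-degree polynomial in a fixed number of quadratic functions has a real zero.

Bisection on $[0,B]$ therefore finds $\Gamma\ge0$ with $|\Gamma-\gamma^2|\le\beta/(8T+1)$. By (7), the output $1/(1+8\Gamma T)$ has the stated error. ∎

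## V. A slowly dissipating system in dimension six

Oscillation can keep $y$ small although $\|q(x)\|\ge\gamma X$ at every instant. Identify $\mathbb R^2$ with $\mathbb C$, and write $x=(b,\xi)$ and $y=(y_0,\eta)$ in $\mathbb R\times\mathbb C$. For $\lambda>0$ and $0<k\le1$, let

$$q(b,\xi)=\lambda\big(kb^2-|\xi|^2,\;\xi^2\big). \tag{10}$$

System (1) becomes

$$
\begin{aligned}
\dot b&=-2k\lambda y_0b,&\qquad\dot y_0&=2\lambda(kb^2-|\xi|^2)-y_0,\\
\dot\xi&=2\lambda(y_0\xi-\eta\bar\xi),&\dot\eta&=2\lambda\xi^2-\eta .
\end{aligned}\tag{11}
$$

**Lemma 8 (Parameters).** With $\Omega=1+(1+k)^2$, the map (10) has

$$\gamma=\frac{k\lambda}{\sqrt\Omega},\qquad L=\sqrt2\,\lambda,\qquad B=(6+k^2)\lambda^2 .$$

*Proof.* For $R=|\xi|^2$ and $P=kb^2-R$, we have $\|q\|^2=\lambda^2(P^2+R^2)$ and

$$\Omega(P^2+R^2)=k^2(b^2+R)^2+\big((1+k)P-R\big)^2. \tag{12}$$

On $b^2+R=1$, the expression $(1+k)P-R$ changes sign, which gives $\gamma$. There $P^2+R^2$ is convex in $R\in[0,1]$, with endpoint values $k^2$ and $2$, which gives $L$. The three matrices have squared Frobenius norms $(k^2+2)\lambda^2$, $2\lambda^2$ and $2\lambda^2$. ∎

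This system has a homogeneous function that decays at an exact exponential rate.

**Theorem 9 (Slow oscillation).** For the map (10) and all $t\ge0$,

$$M_t\ge e^{-2\gamma t/L},\qquad T_{1/2}\ge\frac{\ln2}2\,\frac L\gamma .$$

*Proof.* From (11),

$$\frac d{dt}(\bar\eta\xi^2)=(4\lambda y_0-1)\bar\eta\xi^2+2\lambda|\xi|^4-4\lambda|\eta|^2|\xi|^2 .$$

The last two terms are real, so $I=\operatorname{Im}(\bar\eta\xi^2)$ satisfies $\dot I=(4\lambda y_0-1)I$. Since $\frac d{dt}b^2=-4k\lambda y_0b^2$, the function $W=b^2|I|^k$ obeys

$$W(z(t))=e^{-kt}W(z(0)). \tag{13}$$

Let $W_*>0$ be its maximum on the unit sphere. Homogeneity gives $W\le W_*\rho^{1+3k/2}$. Starting from a maximizer, (13) yields $\rho(t)\ge e^{-2kt/(2+3k)}$. Finally, $L/\gamma=\sqrt{2\Omega}/k\le(2+3k)/k$. ∎

This settles the worst-case dependence on $B$ in (2).

**Corollary 10 (Optimal order).** For every $\gamma>0$ and $B\ge36\gamma^2$, the supremum of $T_{1/2}$ over systems (1) with these parameter values satisfies

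$$\max\Big\{\frac1{16\gamma^2},\frac{\sqrt B}{6\gamma}\Big\}\le\sup T_{1/2}\le\max\Big\{\frac9{\gamma^2},\frac{36\sqrt B}\gamma\Big\}.$$

The lower bound already holds with $d=m=3$.

*Proof.* Theorem 2 gives the upper bound. For (10), the ratio $B/\gamma^2$ is continuous in $k$, equals $35$ at $k=1$, and diverges as $k\to0$. Suitable $k$ and $\lambda$ therefore realize the prescribed values. Since $\sqrt B\le2L$ and $(\ln2)/4>1/6$, Theorem 9 and (2) give the lower bound. ∎

*Remark.* If $B<36\gamma^2$, every system has halving time of this order, because (3) gives $T_{1/2}\ge(\ln2)/2$.

The same example shows that Theorem 6 fails if $1/4$ is replaced by any larger constant. Define

$$\Phi(\theta)=\begin{cases}4\theta\ln(4\theta)+2-4\theta,&1/4<\theta<1/2,\\[2pt]4\theta\ln2,&\theta\ge1/2 .\end{cases}$$

Then $\Phi(\theta)>1$ and $\Phi(\theta)\ge4\theta\ln2$ for all $\theta>1/4$.

**Theorem 11 (Exact threshold).** Fix $\theta>1/4$ and set $k=\theta/\lambda^2$ in (10). As $\lambda\to\infty$, we have $\gamma\to0$, $\gamma L\to\theta$ from below, and

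$$\liminf 8\gamma^2T_{1/2}\ge\Phi(\theta)>1 .$$

*Proof.* Lemma 8 gives $\gamma L=\theta\sqrt{2/\Omega}$ and $8\gamma^2=(1+o(1))4k\theta$. For $\theta\ge1/2$, Theorem 9 suffices, so assume $\theta<1/2$.

We use the solution from a unit maximizer of $W$. By $|I|\le|\eta||\xi|^2$ and the weighted arithmetic–geometric mean inequality, it starts with

$$y_0=0,\qquad(b^2,|\xi|^2,|\eta|^2)=\frac{(2,2k,k)}{2+3k},\qquad |I|=|\eta||\xi|^2 .$$

In particular, $W_*\to1$. By (13), $b$, $\xi$ and $\eta$ never vanish. Let $t_1$ and $t_2$ be the first times at which $b^2$ equals $1/(4\theta)$ and $1/2$. For large $\lambda$ they exist by GAS, and $t_1<t_2\le T_{1/2}$. Since $b^2\ge W$, equation (13) gives

$$kt_1\ge\ln(4\theta)-o(1). \tag{14}$$

To bound $t_2-t_1$, we use two consequences of (11):

$$\frac d{dt}\ln|\xi|^2\ge4\lambda(y_0-|\eta|),\qquad\frac d{dt}|\eta|\le2\lambda|\xi|^2-|\eta| .$$

For

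$$\psi=\ln|\xi|^2+4\lambda(y_0-|\eta|),\qquad\chi=-\frac k2\ln|\xi|^2+2k\lambda(y_0+|\eta|),$$

they give

$$\dot\psi\ge8\lambda^2(kb^2-2|\xi|^2),\qquad\frac d{dt}\frac{e^\chi}{b^2}\le4k\theta e^\chi . \tag{15}$$

On $[0,t_2]$, the function $\psi$ is therefore nondecreasing wherever $|\xi|^2\le k/4$. Initially $|\xi|^2>k/4$, and always $|y_0|+|\eta|\le\sqrt2$. Hence

$$\ln(k/4)-8\sqrt2\,\lambda\le\ln|\xi|^2\le0\quad\text{on }[0,t_2].$$

It follows that $\chi=O(1/\lambda)$ uniformly on this interval. Integrating the second inequality of (15) from $t_1$ to $t_2$ gives $4k\theta(t_2-t_1)\ge2-4\theta-o(1)$. With (14), we obtain $4k\theta t_2\ge\Phi(\theta)-o(1)$. ∎

## VI. Inapproximability with a known distance

Fix a rational $\theta>0$. A *$\theta$-certified input* contains a rational tuple, a rational $g>0$, a rational unit vector $x_0$ with $\|q(x_0)\|=g$, and SOS decompositions of

$$\|q(x)\|^2-g^2\|x\|^4\qquad\text{and}\qquad(\theta/g)^2\|x\|^4-\|q(x)\|^2 . \tag{16}$$

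These data prove GAS, $\gamma=g$ and $\gamma L\le\theta$.

**Theorem 12 (Computational threshold).** The following hold for $\theta$-certified inputs.

(a) If $\theta\le1/4$, then $1/(1+8g^2T)$ estimates $M_T$ within additive error $192g^2\ln(1/g)$ for every $T\ge0$, and $|8g^2T_{1/2}-1|\le384g^2\ln(1/g)$.

(b) If $\theta>1/4$, then additive-$\beta$ estimation of $M_T$ at an input horizon $T$, and $\alpha$-approximation of $T_{1/2}$, are NP-hard for all fixed

$$0<\beta<\frac12\Big(1-\frac1{2\sqrt\theta}\Big)^2,\qquad1\le\alpha<\sqrt{\Phi(\theta)} .$$

The hard inputs have growing dimension and satisfy $g\le1/(d+m)$.

(c) If $\theta>1/4$, then $T_{1/2}$ has a polynomial-time $25\sqrt\theta$-approximation.

*Proof.* Part (a) follows from Theorem 6. For (c), Theorem 2 and (2) give $1/(16g^2)\le T_{1/2}\le36\theta/g^2$. The geometric mean of the endpoints is within a factor $24\sqrt\theta$, so a close rational value suffices.

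For (b), take a formula $\varphi$ and set $N=n+c+1$, $\lambda=N^2$ and $k=\theta/\lambda^2$. We may assume $N$ is large, since bounded instances can be solved by enumeration. Let $\gamma_\lambda=k\lambda/\sqrt\Omega$, and compute by bisection a rational $g$ with $(1-1/\lambda)\gamma_\lambda\le g\le\gamma_\lambda$. On $x=(b,\xi,h)\in\mathbb R^{n+1}\times\mathbb C\times\mathbb R$, define

$$\widehat q(x)=\Big(q_\varphi(b),\;\lambda(k\|b\|^2-|\xi|^2),\;\lambda\xi^2,\;gh^2,\;2ghb,\;2gh\xi\Big). \tag{17}$$

The corresponding damped blocks are $(y_\varphi,y_0,\eta,y_h,y_b,y_\xi)$. The point $x_0=(0,0,1)$ has $\|\widehat q(x_0)\|=g$, and the Appendix constructs the decompositions (16). Since $g$ has order $N^{-2}$ and $d+m=O(N)$, we have $g\le1/(d+m)$.

Fix a rational $\tau>0$ and let $T=\tau/(8g^2)=O(\lambda^2)$. Asymptotic estimates below are uniform in $\varphi$, with constants depending only on $\theta$ and $\tau$.

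*Satisfiable formulas.* Let $b_0$ be a unit root of $q_\varphi$. The subspace where $b\in\mathbb Rb_0$ and $h,y_\varphi,y_h,y_b,y_\xi$ vanish is invariant. It carries an isometric copy of (11). Theorems 9 and 11 give

$$M_T\ge e^{-\tau/(4\theta)}-o(1),\qquad8g^2T_{1/2}\ge\Phi(\theta)-o(1). \tag{18}$$

*Unsatisfiable formulas.* Consider any unit solution. We have $\|Dq_\varphi(b)^\top y_\varphi\|\le2\sqrt{B_\varphi}\,a$ and

$$\dot b=-Dq_\varphi(b)^\top y_\varphi-2k\lambda y_0b-2ghy_b ,$$

so $\|\dot b\|\le O(\sqrt N)\,a$. Therefore

$$\frac d{dt}\big(y_\varphi^\top q_\varphi\big)=2\|q_\varphi\|^2-y_\varphi^\top q_\varphi+y_\varphi^\top Dq_\varphi(b)\dot b\ge\|q_\varphi\|^2-O(N)Y .$$

Since $|y_\varphi^\top q_\varphi|\le\sqrt{B_\varphi}$ and $\int Y\le1/2$, we obtain $\int_0^T\|q_\varphi\|^2=O(N)$. By (4), $\int_0^T\|b\|^4=O(N^3)$. Cauchy–Schwarz then gives $\int_0^T\|b\|^2=O(N^{3/2}\lambda)$.

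Integrating $\dot y_0=2\lambda(k\|b\|^2-|\xi|^2)-y_0$ gives

$$\int_0^T|\xi|^2\le kT+\frac{\sqrt T+2}{2\lambda}=O(1).$$

Thus $\int_0^T(\rho-h^2)=O(N^{3/2}\lambda)$. Using $a\ge y_h$ and $\dot y_h=2gh^2-y_h$, for $0\le t\le T$ we find

$$\int_t^T(a-2g\rho)\ge y_h(t)-y_h(T)-2g\int_t^T(\rho-h^2)\ge-O(N^{3/2}).$$

Lemma 5 yields

$$M_T\le\frac{1+O(N^{-1/2})}{1+\tau}. \tag{19}$$

*Separation.* At $\tau=2\sqrt\theta-1>0$,

$$e^{-\tau/(4\theta)}-\frac1{1+\tau}\ge1-\frac\tau{4\theta}-\frac1{1+\tau}=\Big(1-\frac1{2\sqrt\theta}\Big)^2>2\beta .$$

A nearby rational $\tau$ keeps the gap above $2\beta$. By (18) and (19), comparing an additive-$\beta$ estimate with a fixed rational decides $\varphi$.

For halving times, choose a rational $\tau$ with $1<\tau<\Phi(\theta)/\alpha^2$. For large $N$, (19) gives $8g^2T_{1/2}\le\tau$ on unsatisfiable inputs. The lower bound in (18) exceeds $\alpha^2\tau$ by a fixed amount, so an $\alpha$-approximation also decides $\varphi$. ∎

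## VII. Conclusion

For system (1), the upper bound in (2) improves to order $\max\{\gamma^{-2},\sqrt B/\gamma\}$, and no bound in terms of $\gamma$ and $B$ has smaller order. For small $\gamma$, the distance to loss of GAS determines the worst-case decay when $\gamma L\le1/4$. Under any larger bound on $\gamma L$, an oscillating solution can retain more energy. Estimating the retained energy is then NP-hard in growing dimension, even with the distance given.

**Future work.** Above the threshold, the coefficients $(\ln2)/2$ and $36$ of $L/\gamma$ do not match. We have not determined whether $\Phi(\theta)$ is the exact limiting worst case of $8\gamma^2T_{1/2}$ under $\gamma L\le\theta$, or whether Theorem 12(b) holds with fixed $m$.

## Appendix: Sum-of-squares certificates

For the map (17), write $G=\|b\|^2$, $R=|\xi|^2$, $J=G+R$, $P=kG-R$ and $C_\varphi=\|q_\varphi(b)\|^2$. Then $\|x\|^2=J+h^2$ and

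$$\|\widehat q\|^2=C_\varphi+\lambda^2(P^2+R^2)+g^2h^4+4g^2h^2J .$$

Identity (12), with $G$ in place of $b^2$, gives

$$\|\widehat q\|^2-g^2\|x\|^4=C_\varphi+\frac{\lambda^2}\Omega\big((1+k)P-R\big)^2+(\gamma_\lambda^2-g^2)J^2+2g^2h^2J .$$

Direct expansion gives

$$
\begin{aligned}
(\theta/g)^2\|x\|^4-\|\widehat q\|^2={}&\big((\theta/g)^2-2\lambda^2\big)\|x\|^4+(B_\varphi G^2-C_\varphi)\\
&+\big((2-k^2)\lambda^2-B_\varphi\big)G^2+(4+2k)\lambda^2GR\\
&+4(\lambda^2-g^2)h^2J+(2\lambda^2-g^2)h^4 .
\end{aligned}
$$

All weights are rational. They are non-negative for large $N$, because $g^2\le\gamma_\lambda^2\le\theta^2/(2\lambda^2)$ and $B_\varphi=O(N)$. The products $GR$ and $h^2J$ are sums of squared monomials.

Finally, with $Q_i$ the matrices of $q_\varphi$,

$$B_\varphi G^2-C_\varphi=\sum_i\Big(\|Q_i\|_F^2\,\|bb^\top\|_F^2-\langle Q_i,bb^\top\rangle_F^2\Big).$$

As in [1, Appendix A], Lagrange's identity writes each summand as $O(n^4)$ squares of rational quadratic forms. Both certificates are therefore constructed in polynomial time.
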